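\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\kb}{\bar\kappa}
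\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Reg}{Regret}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\bf The Minimax Regret of Distributed Online Control\\ for Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the minimax regret of distributed online control for a network of $n$ linear time-invariant (LTI) systems with adversarial disturbances and convex costs. Each agent sees only its own cost, communicates with its neighbors, and is compared on the network cost with the best diagonalizably stable linear policy. For stability margin $\gamma$, horizon $T$ and spectral gap $1-\beta$, the best available bound is $\tilde O\big(\frac{n^{3/2}\sqrt T}{(1-\beta)\gamma^3}\big)$. We prove that, on every connected graph and for every $T\ge1/\gamma$, the minimax individual regret is
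\[
\Theta\Big(\frac{n}{\gamma^2}\min\Big\{T,\sqrt{dT\big(\gamma^{-1}+D\big)}\Big\}\Big),
\]
where $D$ is the diameter of the graph and $d$ is the smaller of the state and input dimensions. No logarithmic factor is hidden. The rate is attained by a projection-free controller with polylogarithmically many filters, which sends one vector of the size of a state--input pair over each link per round. A variant that uses a single gossip step per round has regret $O\big(n\sqrt{dT}\,(\gamma^{-5/2}+\gamma^{-2}(1-\beta)^{-1/4}\sqrt{\log n})\big)$. The lower bound holds for randomized algorithms with messages of unlimited size.
\end{abstract}

\section{Introduction}

Online control asks for a controller that performs well although its costs and disturbances are revealed only after it acts. Performance is measured by \emph{regret}, the excess cost over the best fixed policy in hindsight. For a single LTI system, disturbance-feedback controllers achieve regret $\tilde O(\sqrt T)$ \cite{agarwal2019}, and spectral filters do so with only polylogarithmically many parameter matrices \cite{brahmbhatt2025}. The factor multiplying $\sqrt T$ in these bounds is a power of $1/\gamma$, where $\gamma$ is the stability margin of the benchmark policies.

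In the distributed problem, the cost is a sum of $n$ local functions, each shown to one agent of a communication network. Chang \cite{chang2026} combined spectral filters with distributed gradient descent and stated the individual regret bound
\begin{equation}\label{eq:previous}
\tilde O\Big(\frac{n^{3/2}\sqrt T}{(1-\beta)\gamma^{3}}\Big),
\end{equation}
where $\beta$ is the second largest singular value of the mixing matrix and the dimensions are suppressed. That work gives no lower bound. In \eqref{eq:previous}, the penalty for slow dynamics multiplies the penalty for slow communication. We show that the two time scales, $1/\gamma$ and the diameter $D$, in fact add under a square root. In particular, a network of diameter $O(1/\gamma)$ has the same minimax regret as a centralized controller, up to a constant factor.

Several difficulties stand in the way of a sharp result. First, a small change in the controller parameters can be amplified by $1/\gamma$ in the state, so the Euclidean geometry on the parameters is wasteful. We measure a parameter by the closed-loop response that it produces. Second, the cost gradients grow with the state, and confining the parameters to a ball in our norm would lose a factor $\sqrt d$. We leave the parameters unconstrained and add a penalty that pays for the large gradients. Third, in a lower bound the learner must not profit from reacting to the costs, while the standard gradient assumption forces every cost to be minimized at the origin. We construct costs that meet this assumption and still charge the learner for moving its state.

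The contributions of the paper are the following.
\begin{enumerate}
\item We give a distributed controller with individual regret $O(n\gamma^{-2}\sqrt{dT(\gamma^{-1}+\tau)})$ (Theorem~\ref{thm:upper}). Here $\tau=2D$ with a spanning tree, and $\tau=O(\log(2n)/\sqrt{1-\beta})$ with the gossip communication of \cite{chang2026}. Both versions improve \eqref{eq:previous} polynomially in each of $n$, $1/\gamma$ and $1/(1-\beta)$, and remove all logarithms of $T$.

\item We prove a matching lower bound for every connected graph, every pair of dimensions, every margin and every horizon $T\ge2$ (Theorem~\ref{thm:minimax}). The dependence on the dimensions is through $d=\min\{d_1,d_2\}$ only. For example, the optimal regret of single-input systems does not grow with the state dimension.

\item For Lipschitz costs, we also determine the minimax regret when the agents know a controller with a better margin $\gamma_0\ge\gamma$ (Theorem~\ref{thm:lipschitz}). With one agent, this addresses the dependence on dimension and recovery left open by Xu \cite{xu2026}. The upper bound further extends to strongly stable benchmarks and to agents with different plants and disturbances (Corollary~\ref{cor:extensions}).
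\end{enumerate}

\section{Related Literature}

\textbf{Online Optimization:} Our update is a form of online gradient descent \cite{zinkevich2003}. For distributed online convex optimization without dynamics, Wan et al.\ \cite{wan2024} proved an upper bound $O(n(1-\beta)^{-1/4}\sqrt{T\log n})$ and a lower bound $\Omega(n(1-\beta)^{-1/4}\sqrt T)$ on a particular topology. We borrow their idea of spreading accelerated gossip over a block of rounds, and that of giving the informative costs only to distant agents. Spanning-tree aggregation and Chebyshev acceleration are used for offline problems in \cite{scaman2017}, and the view of a network as a source of delayed feedback \cite{weinberger2002} appears in \cite{hsieh2022,hoeven2021}. Replacing a constraint by a penalty is a known device \cite{cutkosky2018}, and losses with growing gradients are studied in \cite{jacobsen2023}.

\medskip\noindent
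\textbf{Online Control:} Adversarial quadratic costs were treated in \cite{cohen2018}, and general convex costs with adversarial disturbances in \cite{agarwal2019}. Under the gradient assumption used here, Brahmbhatt et al.\ \cite{brahmbhatt2025} obtained regret $\tilde O(\gamma^{-4}\sqrt T)$. Kumar, Dean and Kleinberg \cite{kumar2023} removed the logarithms of $T$ from centralized bounds by means of decay-weighted norms. They also proved lower bounds for general losses with memory, using random signs held constant over blocks. We use both techniques.

The closest centralized result is due to Xu \cite{xu2026}, who learns closed-loop responses in the sense of system level synthesis \cite{anderson2019} and tracks the resulting counterfactual trajectory. For Lipschitz costs and a fixed cost of recovering from a state error, Xu obtains regret $O(\gamma^{-1}\sqrt{d_1T})$ against linear policies, where $d_1$ is the state dimension. That paper gives a scalar lower bound and leaves the sharp dependence on dimension and recovery open. Asgari and Neely \cite{asgari2026} found the minimax rate $\sqrt T\min\{T,1/\gamma\}^{3/2}$ for a scalar storage system with constrained inputs and Lipschitz costs. Since the effective Lipschitz constant in our model is of order $1/\gamma$, these works anticipate the exponent $5/2$ in the single-agent upper bound, and we do not claim that exponent as new. What is new for one agent is the replacement of $d_1$ by $\min\{d_1,d_2\}$, together with a lower bound that is sharp in dimension, margin and recovery time at once, for unconstrained inputs.

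\medskip\noindent
\textbf{Distributed Control:} Chang and Shahrampour studied distributed online control with quadratic costs \cite{chang2021} and then with convex costs and adversarial disturbances \cite{chang2023}. For known dynamics, the latter paper proves regret $O(\sqrt T\log T/(1-\beta)^2)$. Chang \cite{chang2026} introduced the spectral version and the bound \eqref{eq:previous}. We adopt the model and the benchmark of \cite{chang2026}. We know of no earlier lower bound for this model that involves both the dynamics and the network.

\medskip\noindent
\textbf{Spectral Filtering:} Hankel eigenvectors were introduced as filters for prediction in \cite{hazan2017} and brought to online control in \cite{brahmbhatt2025}; Xu \cite{xu2026} also combines them with tracking. We use the classical Takenaka--Malmquist filters from system identification \cite{ninness1997} instead, with geometrically spaced poles as in Newman's rational approximation \cite{newman1964}. They are computed recursively and have an exact error formula.

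\section{Preliminaries and Problem Setup}

\subsection{Notation}
\begin{center}
\begin{tabular}{|c||l|}
\hline
$[n]$, $(s)_+$ & $\{1,\dots,n\}$ and $\max\{s,0\}$\\ \hline
$\norm{\cdot}$ & Euclidean norm of a vector or scalar sequence; operator norm of a matrix\\ \hline
$\norm{\cdot}_F$ & Frobenius norm\\ \hline
$\eb_q$, $[\xb]_q$, $\mathbf 1$ & $q$-th coordinate vector, $q$-th coordinate of $\xb$, all-ones vector\\ \hline
$d_1$, $d_2$, $d$ & State dimension, input dimension, $\min\{d_1,d_2\}$\\ \hline
$\yb=(\xb,\ub)$ & State--input pair in $\mathbb R^{d_1+d_2}$\\ \hline
$(\Psi*\wb)_t$ & $\sum_{k\ge0}\Psi_k\wb_{t-1-k}$, for a matrix series $\Psi(z)=\sum_{k\ge0}\Psi_kz^k$\\ \hline
\end{tabular}
\end{center}

\subsection{Dynamical System and Cost Model}
The agents are the vertices of a connected undirected graph $\mathcal G$ on $[n]$ with diameter $D$. They know the matrices $(\Ab,\Bb)$, and agent $i$ has the dynamics
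\[
\xb_{i,t+1}=\Ab\xb_{i,t}+\Bb\ub_{i,t}+\wb_t,\qquad \xb_{i,1}=0 .
\]
We set $\wb_t=0$ for $t\le0$. In round $t$, agent $i$ chooses $\ub_{i,t}$, is shown its local cost $f_{i,t}$, and recovers $\wb_t$ from its next state. It then sends a message to each neighbor, which arrives before round $t+1$. Let $\yb_{j,t}=(\xb_{j,t},\ub_{j,t})$, and let $\yb_t^{\Kb}$ be the state--input pair generated by the policy $\ub=\Kb\xb$ under the same disturbances. The individual regret of agent $j$ against a class $\Sc$ is
\begin{equation}\label{eq:regret}
\Reg_T^j=\sum_{t=1}^T\sum_{i=1}^nf_{i,t}(\yb_{j,t})-\inf_{\Kb\in\Sc}\sum_{t=1}^T\sum_{i=1}^nf_{i,t}(\yb_t^{\Kb}).
\end{equation}

For gossip communication, the agents are given a symmetric doubly stochastic matrix $\Pb$ whose off-diagonal entries are supported on the edges of $\mathcal G$. Its second largest singular value is $\beta<1$. A \emph{gossip step} multiplies a collection of local variables by $\Pb$.

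\subsection{Diagonalizable and Strong Stability}
Throughout, $\kappa\ge1$ and $0<\gamma\le2/3$, as in \cite{brahmbhatt2025,chang2026}.

\begin{definition}[\cite{cohen2018,brahmbhatt2025}]
A policy $\Kb$ is \emph{$(\kappa,\gamma)$-strongly stable} if $\Ab+\Bb\Kb=\Hb\Lb\Hb^{-1}$ with $\norm{\Lb}\le1-\gamma$ and $\norm{\Kb},\norm{\Hb},\norm{\Hb^{-1}}\le\kappa$. It is \emph{$(\kappa,\gamma)$-diagonalizably stable} if, in addition, $\Lb$ is diagonal and nonnegative. The benchmark $\Sc$ consists of the $(\kappa,\gamma)$-diagonalizably stable policies.
\end{definition}

Let $W$ bound the disturbances and let $\kappa_B$ bound $\norm{\Bb}$. We use the abbreviations
\[
\rho=1-\gamma,\qquad \kb=2\kappa^3,\qquad X=W/\gamma,\qquad R=2\kb X,
\]
and
\[
\Ab_{\Kb}=\Ab+\Bb\Kb,\qquad \Rb_{\Kb}(z)=(\Ib-z\Ab_{\Kb})^{-1},\qquad
\Cb_{\Kb}=\begin{bmatrix}\Ib\\ \Kb\end{bmatrix},\qquad \Eb=\begin{bmatrix}0\\ \Ib\end{bmatrix}.
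\]
Every $(\kappa,\gamma)$-strongly stable policy satisfies
\begin{equation}\label{eq:linear}
\norm{\Cb_{\Kb}\Ab_{\Kb}^k}\le\kb\rho^k,\qquad
\yb_t^{\Kb}=(\Cb_{\Kb}\Rb_{\Kb}*\wb)_t,\qquad
\norm{\yb_t^{\Kb}}\le\kb W\min\{T,1/\gamma\}\le R/2 .
\end{equation}
The agents share a baseline policy $\Kb_0\in\Sc$, whose matrices we write as $\Ab_0,\Rb_0,\Cb_0$.

\subsection{Filtered Controller and Response Norm}
Given an integer $m\ge1$, let $p_1,\dots,p_h$ be a list containing $m$ copies of each number $1-2^{-k}$, for $k=0,\dots,\lfloor\log_2(2/\gamma)\rfloor$. The Takenaka--Malmquist functions are
\begin{equation}\label{eq:filters}
\phi_l(\zeta)=\frac{\sqrt{1-p_l^2}}{1-p_l\zeta}\,\mathcal B_{l-1}(\zeta),\qquad
\mathcal B_l(\zeta)=\prod_{k=1}^{l}\frac{\zeta-p_k}{1-p_k\zeta}.
\end{equation}
For any $p_1,\dots,p_h\in[0,1)$, the functions $\phi_1,\dots,\phi_h$ are orthonormal on the unit circle \cite{ninness1997}. Each factor of $\mathcal B_l$ has modulus one on the circle and at most one inside it.

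\begin{definition}
For $\Mb=(\Mb_1,\dots,\Mb_h)$ with $\Mb_l\in\mathbb R^{d_2\times d_1}$, the \emph{filtered controller} plays $\ub_t=\Kb_0\xb_t+\vb_t(\Mb)$, where
\[
\vb_t(\Mb)=(\Vb_{\Mb}*\wb)_t,\qquad \Vb_{\Mb}(z)=\sum_{l=1}^h\Mb_l\,\phi_l(\sqrt\rho\,z).
\]
We write $\yb_t(\Mb)=(\xb_t(\Mb),\ub_t(\Mb))$ for the pair reached when $\Mb$ is used from round $1$ on.
\end{definition}

Unrolling the dynamics gives
\begin{equation}\label{eq:affine}
\yb_t(\Mb)=\yb_t^{\Kb_0}+\Yb_t\Mb,\qquad
\Yb_t\Mb:=(\Gamma\Vb_{\Mb}*\wb)_t,\qquad
\Gamma(z):=\Eb+z\Cb_0\Rb_0(z)\Bb .
\end{equation}
The linear map $\Yb_t$ depends only on past disturbances, so every agent knows it. We define the \emph{response norm} of $\Mb$ by
\begin{equation}\label{eq:norm}
\norm{\Mb}_*=\norm{\Gamma\Vb_{\Mb}}_\rho,\qquad
\norm{\Psi}_\rho^2:=\gamma\sum_{k\ge0}\rho^{-k}\norm{\Psi_k}_F^2
=\frac{\gamma}{2\pi}\int_{-\pi}^{\pi}\norm{\Psi(\rho^{-1/2}e^{\mathrm i\theta})}_F^2\,d\theta .
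\end{equation}
The last equality is Parseval's identity; all series in this paper are analytic on a neighborhood of $|z|\le\rho^{-1/2}$. Since $[-\Kb_0\ \ \Ib]\,\Gamma=\Ib$ and the filters are linearly independent, $\norm{\cdot}_*$ is a norm. Viewing $\Mb$ as a vector, it comes from an inner product $\langle\Mb,\Mb'\rangle_*=\Mb^\top\Sigma\Mb'$ with $\Sigma\succ0$. The matrix $\Sigma$ does not depend on the costs or the disturbances and is computed offline. The adjoint of $\Yb_t$ for this inner product is $\Yb_t^*=\Sigma^{-1}\Yb_t^\top$.

\section{Main Theoretical Results}

Algorithm~\ref{alg:main} performs unconstrained gradient descent in the response norm. Each local cost is augmented by the convex differentiable penalty
\[
\pen(\yb)=\tfrac G2\big(\norm{\yb}-R\big)_+^2,
\]
where $G$ is the gradient constant of Assumption~\ref{as:cost} below. The gradients are shared in one of two ways.

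\begin{algorithm}[ht]
\caption{Distributed Response-Norm Control}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Require:} baseline $\Kb_0$, parameters $m,\eta$, and a communication option (tree or gossip).
\STATE Compute the filters \eqref{eq:filters} and the matrix $\Sigma$. Set $\Mb^{i,1}=0$ for all $i\in[n]$.
\FOR{$t=1,\dots,T$ and each agent $i$ in parallel}
\STATE Apply $\ub_{i,t}=\Kb_0\xb_{i,t}+\vb_t(\Mb^{i,t})$.
\STATE Receive $f_{i,t}$ and recover $\wb_t=\xb_{i,t+1}-\Ab\xb_{i,t}-\Bb\ub_{i,t}$.
\STATE Set $\hat\yb_{i,t}=\yb_t(\Mb^{i,t})$ and $\gb_{i,t}=\nabla f_{i,t}(\hat\yb_{i,t})+\nabla\pen(\hat\yb_{i,t})$.
\STATE Communicate once with the neighbors and obtain $\Mb^{i,t+1}$ from \eqref{eq:tree} or \eqref{eq:gossip}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip\noindent
\textbf{Tree option ($\tau=2D$).} Fix a breadth-first spanning tree, and let $\bar\gb_t=\frac1n\sum_i\gb_{i,t}$. In round $t+D-k$, each agent at depth $k\ge1$ sends its parent the sum of the $\gb_{i,t}$ over its subtree. In round $t+D+k$, each agent at depth $k\ge0$ sends $\bar\gb_t$ to its children. Thus every agent knows $\bar\gb_t$ by round $t+\tau$, and each link carries one vector in $\mathbb R^{d_1+d_2}$ per direction and round. The update is
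\begin{equation}\label{eq:tree}
\Mb^{i,t+1}=\Mb^{i,t}-\eta\,\Yb_{t-\tau}^*\bar\gb_{t-\tau},
\end{equation}
with no change when $t\le\tau$. All agents then have exactly the same states and controls.

\medskip\noindent
\textbf{Gossip option ($\tau=\lceil\log_2(4n)/\sqrt{1-\beta}\,\rceil$).} Let $\Qb=\mathsf T_\tau(\Pb/\beta)/\mathsf T_\tau(1/\beta)$, where $\mathsf T_\tau$ is the Chebyshev polynomial of degree $\tau$; if $\beta=0$, let $\Qb=\Pb$. By the three-term recurrence, multiplication by $\Qb$ takes $\tau$ gossip steps. Split time into blocks $I_k=\{(k-1)\tau+1,\dots,k\tau\}\cap[T]$. Agent $i$ uses $\Mb^{i,t}=\Nb_{i,k}$ for all $t\in I_k$. During block $k$, with one gossip step per round, the network computes
\begin{equation}\label{eq:gossip}
\Nb_{i,k+1}=\sum_{j=1}^n[\Qb]_{ij}\big(\Nb_{j,k}-\Delta_{j,k-1}\big),\qquad
\Delta_{j,k}=\eta\sum_{t\in I_k}\Yb_t^*\gb_{j,t},
\end{equation}
starting from $\Nb_{j,1}=\Delta_{j,0}=0$.

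\medskip
The filters form a cascade of $h$ first-order recursions, and $\Yb_t$ is updated by running the dynamics on each of its $hd_1d_2$ columns. Apart from combining the messages it receives, an agent therefore needs one gradient evaluation and $h^2\,\mathrm{poly}(d_1,d_2)$ arithmetic operations per round.

We work under the following assumptions.

\begin{assumption}\label{as:bounded}
$\norm{\Bb}\le\kappa_B$ with $\kappa_B\ge1$, and $\norm{\wb_t}\le W$ for all $t$.
\end{assumption}

\begin{assumption}\label{as:cost}
Each $f_{i,t}$ is convex and differentiable. For every $r>0$, if $\norm{\xb},\norm{\ub}\le r$, then $\norm{\nabla_{\xb}f_{i,t}(\xb,\ub)}\le Gr$ and $\norm{\nabla_{\ub}f_{i,t}(\xb,\ub)}\le Gr$.
\end{assumption}

\begin{assumption}\label{as:baseline}
The baseline $\Kb_0$ is $(\kappa,\gamma_0)$-diagonalizably stable for a known $\gamma_0\in[\gamma,2/3]$.
\end{assumption}

The setting of \cite{chang2026} is the case $\Kb_0=0$ and $\gamma_0=\gamma$.

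\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:bounded}--\ref{as:baseline} hold, and put $\Lambda=\gamma_0^{-1}+\tau$. Run Algorithm~\ref{alg:main} with either option and with
\begin{itemize}
\item $m=\lceil\log_2(8\kb\kappa_B\sqrt T/\gamma)\rceil$, so that $h=m(1+\lfloor\log_2(2/\gamma)\rfloor)$;
\item $\epsilon=\frac12\sqrt{d/(\kb\Lambda T)}$ if $T\ge44^2\,\kb d\Lambda$, and $\epsilon=0$ otherwise;
\item $\eta=\epsilon/(3GX^2)$.
\end{itemize}
Then, for every sequence of costs and disturbances and every agent $j$,
\begin{equation}\label{eq:upper}
\Reg_T^j\le\frac{16\kappa^6\,nGW^2}{\gamma^2}\,
\min\Big\{T,\ 63\kappa^{3/2}\sqrt{dT\big(\gamma_0^{-1}+\tau\big)}\Big\}.
\end{equation}
For this conclusion, Assumption~\ref{as:cost} is needed only for $r\ge W/\gamma$.
\end{theorem}

In the setting of \cite{chang2026}, with $\kappa,G,W$ fixed, the gossip option gives
\begin{equation}\label{eq:gossiprate}
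\Reg_T^j=O\bigg(n\sqrt{dT}\,\Big(\frac1{\gamma^{5/2}}+\frac{\sqrt{\log(2n)}}{\gamma^2(1-\beta)^{1/4}}\Big)\bigg).
\end{equation}
This bound uses the same assumptions and the same communication as \eqref{eq:previous}, and $h$ remains polylogarithmic in $T/\gamma$.

To state optimality, fix the graph and all numerical parameters, and define the minimax regret
\[
\mathfrak R=\sup_{(\Ab,\Bb,\Kb_0)}\ \inf_{\mathcal A}\ \max_{j\in[n]}\ \sup_{\{f_{i,t}\},\{\wb_t\}}\mathbb E\big[\Reg_T^j\big].
\]
The suprema range over admissible plants and admissible sequences fixed in advance. The algorithm $\mathcal A$ knows the plant and the graph. It may use shared randomness, unbounded inputs and messages of any size.

\begin{theorem}\label{thm:minimax}
Consider Assumptions~\ref{as:bounded}--\ref{as:baseline} with $\Kb_0=0$ and $\gamma_0=\gamma$. There are absolute constants $c,C>0$ such that, for every connected graph, all $d_1,d_2\ge1$, $\kappa,\kappa_B\ge1$, $\gamma\in(0,2/3]$ and $T\ge2$,
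\[
c\,\Phi\le\mathfrak R\le C\kappa^{15/2}\,\Phi,\qquad
\Phi:=nGW^2\min\{T,\gamma^{-1}\}^2\,\min\Big\{T,\sqrt{dT(\gamma^{-1}+D)}\Big\}.
\]
\end{theorem}

The margin plays two roles in Theorem~\ref{thm:minimax}. It sets the size $W/\gamma$ of the benchmark trajectories, and it sets the time needed to correct a state error. The next result separates them.

\begin{theorem}\label{thm:lipschitz}
Replace the gradient bound in Assumption~\ref{as:cost} by $\norm{\nabla_{\xb}f_{i,t}},\norm{\nabla_{\ub}f_{i,t}}\le L_f$, and allow any baseline satisfying Assumption~\ref{as:baseline}. There are absolute constants $c,C>0$ such that, for every connected graph, all $0<\gamma\le\gamma_0\le2/3$ and $T\ge Cd(\gamma^{-1}+D)$,
\[
c\,\Phi'\le\mathfrak R\le C\kappa^{15/2}\,\Phi',\qquad
\Phi':=\frac{nL_fW}{\gamma}\sqrt{dT(\gamma_0^{-1}+D)} .
\]
\end{theorem}

\begin{corollary}\label{cor:extensions}
\emph{(i)} Let the benchmark be the class of all $(\kappa,\gamma)$-strongly stable policies. Theorem~\ref{thm:upper} holds with $d$ replaced by $d_1$ if one takes $h=\lceil2m/\gamma\rceil$ and $p_1=\dots=p_h=0$. Consequently, Theorems~\ref{thm:minimax} and~\ref{thm:lipschitz} hold for this benchmark when $d_2\ge d_1$.

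\emph{(ii)} Let each agent $j$ have its own plant, baseline and disturbances, with common dimensions and constants, and let the benchmark in $\Reg_T^j$ be run on that plant and those disturbances. Then \eqref{eq:upper} is achievable for all agents with $\tau=2D$ and messages of $n(d_1+d_2)$ numbers.
\end{corollary}

The proof of Theorem~\ref{thm:upper} has three ingredients. The first is that every benchmark policy is approximated by a parameter of response norm $O(\kb\sqrt d)$, with no dependence on $\gamma$. The reason is that the difference of two closed-loop transfer matrices has rank at most $d$ at each frequency, and is large only near frequency zero. The second is that the network error and the tracking error are controlled by the same gradient sequence, with gains of order $\tau$ and $\Lambda$, and are never composed. The third is that the penalty absorbs the part of these errors caused by large states.

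The network term in \eqref{eq:gossiprate} cannot be improved uniformly over graphs in either of its two factors. A cycle with lazy uniform weights has $D=\Theta((1-\beta)^{-1/2})$, so by Theorem~\ref{thm:minimax} the exponent $1/4$ cannot be lowered. A bounded-degree expander has $1-\beta=\Theta(1)$ and $D=\Theta(\log n)$, so the factor $\sqrt{\log(2n)}$ cannot be deleted. On a given graph, the gossip option attains the rate of Theorem~\ref{thm:minimax} whenever its $\tau$ is $O(\gamma^{-1}+D)$. The tree option always attains it.

\section*{Conclusion}
We determined the minimax individual regret of distributed online control against diagonalizably stable policies, on every connected graph, up to a factor that depends only on $\kappa$. For long horizons it is of order $n\gamma^{-2}\sqrt{dT(\gamma^{-1}+D)}$. The rate is a worst case over plants, and particular plants can be easier. We have not determined the sharp dependence on $\kappa$, or the sharp dependence on the dimensions for the larger strongly stable benchmark when $d_2\ll d_1$.

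\newpage
\section{Supplementary}

\subsection{Approximation in the Response Norm}

\begin{lemma}\label{lem:evaluation}
For every matrix series $\Psi$ and every $t$, $\norm{(\Psi*\wb)_t}\le X\norm{\Psi}_\rho$. In particular, $\norm{\Yb_t\Mb}\le X\norm{\Mb}_*$ and $\norm{\Yb_t^*\gb}_*\le X\norm{\gb}$.
\end{lemma}
\begin{proof}
By Cauchy--Schwarz,
\[
\norm{(\Psi*\wb)_t}\le W\sum_k\norm{\Psi_k}_F
\le W\Big(\sum_k\rho^k\Big)^{1/2}\Big(\sum_k\rho^{-k}\norm{\Psi_k}_F^2\Big)^{1/2}=\frac W\gamma\norm{\Psi}_\rho .
\]
The bound on $\Yb_t$ follows from \eqref{eq:affine}, and a linear map has the same norm as its adjoint.
\end{proof}

\begin{lemma}\label{lem:approximation}
Let $T\ge d$ and let $m$ be as in Theorem~\ref{thm:upper}. For every $\Kb\in\Sc$ there is a parameter $\Mb^\star$ such that, for all $t\in[T]$,
\[
X\norm{\Mb^\star}_*\le\tfrac52R\sqrt d,\qquad
\norm{\yb_t(\Mb^\star)-\yb_t^{\Kb}}\le\tfrac12R\sqrt{d/T},\qquad
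\norm{\yb_t(\Mb^\star)}\le R .
\]
\end{lemma}
\begin{proof}
Throughout the proof, $\zeta=e^{\mathrm i\theta}$ and $z=\zeta/\sqrt\rho$ with $|\theta|\le\pi$.

\emph{Step 1: frequency bounds.} Let $\psi(\theta)=\max_{0\le a\le\sqrt\rho}|1-a\zeta|^{-1}$. For $a$ in this range, $|1-a\zeta|\ge1-\sqrt\rho\ge\gamma/2$, and
\[
|1-a\zeta|^2=(1-a)^2+4a\sin^2(\theta/2)\ge(1+a)^2\sin^2(\theta/2)\ge\theta^2/\pi^2 .
\]
Hence
\begin{equation}\label{eq:psi}
\frac\gamma{2\pi}\int_{-\pi}^\pi\psi(\theta)^2\,d\theta
\le\frac\gamma\pi\int_0^\infty\min\Big\{\frac4{\gamma^2},\frac{\pi^2}{\theta^2}\Big\}\,d\theta=4 .
\end{equation}
Also, by \eqref{eq:linear}, $|z|\le\sqrt3$ and $\kb\kappa_B/\gamma\ge3$,
\begin{equation}\label{eq:Gamma}
\norm{\Gamma(z)}\le1+\frac{\sqrt3\,\kb\kappa_B}{1-\sqrt\rho}\le\frac{4\kb\kappa_B}\gamma .
\end{equation}

\emph{Step 2: the exact response.} Put $\Vb^{\Kb}=(\Kb-\Kb_0)\Rb_{\Kb}$. The resolvent identity $\Rb_{\Kb}-\Rb_0=z\Rb_0\Bb(\Kb-\Kb_0)\Rb_{\Kb}$ gives
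\begin{equation}\label{eq:difference}
\Gamma\Vb^{\Kb}=\Cb_{\Kb}\Rb_{\Kb}-\Cb_0\Rb_0,
\qquad\text{so}\qquad
\yb_t^{\Kb}=\yb_t^{\Kb_0}+(\Gamma\Vb^{\Kb}*\wb)_t .
\end{equation}
The matrix $\Gamma(z)\Vb^{\Kb}(z)$ contains the factor $\Kb-\Kb_0$, so its rank is at most $d$. The eigenvalues of $\Ab_{\Kb}/\sqrt\rho$ and $\Ab_0/\sqrt\rho$ lie in $[0,\sqrt\rho]$. Diagonalizing each of them shows that both $\Cb_{\Kb}\Rb_{\Kb}(z)$ and $\Cb_0\Rb_0(z)$ have operator norm at most $\kb\psi(\theta)$. Thus $\norm{\Gamma(z)\Vb^{\Kb}(z)}_F\le2\kb\sqrt d\,\psi(\theta)$, and \eqref{eq:norm} and \eqref{eq:psi} yield
\begin{equation}\label{eq:radius}
\norm{\Gamma\Vb^{\Kb}}_\rho\le4\kb\sqrt d .
\end{equation}

\emph{Step 3: the filter error.} The identity
\[
1-\frac{a-p}{1-pa}\cdot\frac{\zeta-p}{1-p\zeta}=\frac{(1-p^2)(1-a\zeta)}{(1-pa)(1-p\zeta)}
\]
shows that $(1-a\zeta)\phi_l(a)\phi_l(\zeta)=\mathcal B_{l-1}(a)\mathcal B_{l-1}(\zeta)-\mathcal B_l(a)\mathcal B_l(\zeta)$. Summing over $l$ gives the Christoffel--Darboux formula
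\begin{equation}\label{eq:CD}
\frac1{1-a\zeta}-\sum_{l=1}^h\phi_l(a)\phi_l(\zeta)=\frac{\mathcal B_h(a)\mathcal B_h(\zeta)}{1-a\zeta}.
\end{equation}
For $a\in[0,\sqrt\rho]$, choose the integer $k\ge0$ with $2^{-k-1}<1-a\le2^{-k}$. Since $1-a\ge\gamma/2$, the number $p=1-2^{-k}$ occurs $m$ times among the $p_l$. It satisfies $0\le a-p<2^{-k-1}$ and $1-pa\ge2^{-k}$. Therefore $|\mathcal B_h(a)|\le2^{-m}$.

Define $\Mb_l^\star=(\Kb-\Kb_0)\,\phi_l(\Ab_{\Kb}/\sqrt\rho)$. Applying \eqref{eq:CD} to each eigenvalue of $\Ab_{\Kb}/\sqrt\rho$, and using $\norm{\Kb-\Kb_0}\norm{\Hb}\norm{\Hb^{-1}}\le\kb$, we get
\[
\norm{\Vb^{\Kb}(z)-\Vb_{\Mb^\star}(z)}\le\kb\,2^{-m}\psi(\theta).
\]
This is a $d_2\times d_1$ matrix, so its rank is at most $d$. By \eqref{eq:psi}, \eqref{eq:Gamma} and the choice of $m$,
\begin{equation}\label{eq:error}
\norm{\Gamma(\Vb^{\Kb}-\Vb_{\Mb^\star})}_\rho
\le\frac{4\kb\kappa_B}\gamma\cdot2\kb\sqrt d\,2^{-m}\le\kb\sqrt{d/T}.
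\end{equation}

Equations \eqref{eq:radius} and \eqref{eq:error} give $\norm{\Mb^\star}_*\le5\kb\sqrt d$, which is the first claim. The second follows from \eqref{eq:affine}, \eqref{eq:difference}, \eqref{eq:error} and Lemma~\ref{lem:evaluation}. The third follows from the second, \eqref{eq:linear} and $T\ge d$.
\end{proof}

\subsection{Network and Tracking Errors}

Let $r(\yb)=\max\{\norm{\yb},R\}$, and define
\[
\nu_t=\Big(\frac1n\sum_{i=1}^nr(\hat\yb_{i,t})^2\Big)^{1/2},\qquad
\mathcal P=\frac1n\sum_{t=1}^T\sum_{i=1}^n\pen(\hat\yb_{i,t}).
\]
Scalar sequences are extended by zero outside their range of indices. Assumption~\ref{as:cost} gives $\norm{\nabla f_{i,t}(\yb)}\le\sqrt2\,Gr(\yb)$. Moreover, $\norm{\nabla\pen(\yb)}\le Gr(\yb)$ and $r(\yb)^2\le2R^2+4\pen(\yb)/G$. Hence
\begin{equation}\label{eq:selfbound}
\Big(\frac1n\sum_i\norm{\gb_{i,t}}^2\Big)^{1/2}\le3G\nu_t,\qquad
G\norm{\nu}^2\le2GR^2T+4\mathcal P .
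\end{equation}
We compare the agents with the virtual iterate $\bar\Mb^t=-\eta\sum_{s<t}\Yb_s^*\bar\gb_s$. By Lemma~\ref{lem:evaluation}, \eqref{eq:selfbound} and $\epsilon=3\eta GX^2$,
\begin{equation}\label{eq:step}
X\norm{\bar\Mb^{t+1}-\bar\Mb^t}_*\le\epsilon\nu_t .
\end{equation}
For $t\in[T]$, with $\Mb^{i,0}=0$, put
\[
\delta_t=X\max_i\norm{\Mb^{i,t}-\bar\Mb^t}_*,\qquad
\mu_t=X\max_i\norm{\Mb^{i,t}-\Mb^{i,t-1}}_*,\qquad
\xi_t=\sum_{s=1}^t(1-\gamma_0)^{t-s}\mu_s .
\]

\begin{lemma}\label{lem:network}
With either option, $\norm{\delta}\le3\epsilon\tau\norm{\nu}$ and $\norm{\xi}\le3\epsilon\Lambda\norm{\nu}$.
\end{lemma}
\begin{proof}
\emph{Tree option.} Here $\Mb^{i,t}=\bar\Mb^{t-\tau}$. By \eqref{eq:step}, $\delta_t\le\epsilon\sum_{s=t-\tau}^{t-1}\nu_s$ and $\mu_t\le\epsilon\nu_{t-1-\tau}$. Young's convolution inequality gives $\norm{\delta}\le\epsilon\tau\norm{\nu}$ and $\norm{\xi}\le\epsilon\norm{\nu}/\gamma_0$.

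\emph{Gossip option.} If $\beta>0$, then, because $1+s\ge2^s$ on $[0,1]$,
\[
\mathsf T_\tau(1/\beta)\ge\tfrac12\Big(\beta^{-1}+\sqrt{\beta^{-2}-1}\Big)^\tau
\ge\tfrac12\big(1+\sqrt{1-\beta}\big)^\tau\ge\tfrac12\,2^{\tau\sqrt{1-\beta}}\ge2n .
\]
The matrix $\Qb$ is symmetric, $\Qb\mathbf1=\mathbf1$, and $|\mathsf T_\tau|\le1$ on $[-1,1]$. Therefore
\begin{equation}\label{eq:mixing}
\norm{\Qb^l-\tfrac1n\mathbf1\mathbf1^\top}\le(2n)^{-l}\le2^{-l}/\sqrt n\qquad(l\ge1).
\end{equation}
This also holds when $\beta=0$, since the left side then vanishes.

Let $\omega_k=\sum_{t\in I_k}\nu_t$, so that $\norm{\omega}\le\sqrt\tau\norm{\nu}$. Lemma~\ref{lem:evaluation}, \eqref{eq:selfbound} and Minkowski's inequality give
\[
X\Big(\frac1n\sum_j\norm{\Delta_{j,k}}_*^2\Big)^{1/2}\le\epsilon\omega_k .
\]
Unrolling \eqref{eq:gossip} gives $\Nb_{i,k}=-\sum_{l=1}^{k-2}\sum_j[\Qb^l]_{ij}\Delta_{j,k-1-l}$. The average $\bar\Nb_k=\frac1n\sum_i\Nb_{i,k}$ equals $-\eta\sum_{s\le(k-2)\tau}\Yb_s^*\bar\gb_s$. By \eqref{eq:mixing} and Cauchy--Schwarz,
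\[
X\norm{\Nb_{i,k}-\bar\Nb_k}_*\le\epsilon\chi_k,\qquad
\chi_k:=\sum_{l\ge1}2^{-l}\omega_{k-1-l},\qquad \norm{\chi}\le\norm{\omega}.
\]
For $t\in I_k$, this and \eqref{eq:step} give $\delta_t\le\epsilon(\chi_k+\omega_{k-1}+\omega_k)$. Hence $\norm{\delta}\le3\epsilon\sqrt\tau\norm{\omega}\le3\epsilon\tau\norm{\nu}$.

The sequence $\mu$ vanishes except at the first rounds of blocks. At the first round of block $k$, it is at most $\epsilon(\chi_k+\chi_{k-1}+\omega_{k-2})$. Thus $\norm{\mu}\le3\epsilon\sqrt\tau\norm{\nu}$. Consider the matrix that maps these values to $\xi$. Its entries are $(1-\gamma_0)^{t-s}$ for $s\le t$, where the column index $s$ runs over the first rounds of blocks. Its column sums are at most $1/\gamma_0\le\Lambda$, and its row sums are at most
\[
\frac1{1-e^{-\gamma_0\tau}}\le1+\frac1{\gamma_0\tau}=\frac\Lambda\tau .
\]
By Schur's test its operator norm is at most $\Lambda/\sqrt\tau$, which proves the bound on $\xi$.
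\end{proof}

The next lemma uses the tracking-error recursion of \cite{xu2026}.

\begin{lemma}\label{lem:tracking}
For all agents $i,j$ and all $t\in[T]$, $\norm{\yb_{j,t}-\hat\yb_{i,t}}\le c_t:=\kb\xi_t+2\delta_t$. Moreover, $\norm{c}\le6\kb\epsilon\Lambda\norm{\nu}$.
\end{lemma}
\begin{proof}
Let $\tilde\xb_t=\xb_{j,t}-\xb_t(\Mb^{j,t})$, so that $\tilde\xb_1=0$. In round $t$, the actual system and the system run with the fixed parameter $\Mb^{j,t}$ have the same input term $\vb_t(\Mb^{j,t})$ and the same disturbance. Therefore
\[
\yb_{j,t}-\hat\yb_{j,t}=\Cb_0\tilde\xb_t,\qquad
\tilde\xb_{t+1}=\Ab_0\tilde\xb_t+\big[\xb_{t+1}(\Mb^{j,t})-\xb_{t+1}(\Mb^{j,t+1})\big].
\]
The bracket has norm at most $\mu_{t+1}$ by Lemma~\ref{lem:evaluation}. Assumption~\ref{as:baseline} gives $\norm{\Cb_0\Ab_0^k}\le\kb(1-\gamma_0)^k$, so $\norm{\yb_{j,t}-\hat\yb_{j,t}}\le\kb\xi_t$. Lemma~\ref{lem:evaluation} also gives $\norm{\hat\yb_{j,t}-\hat\yb_{i,t}}\le2\delta_t$. The last claim follows from Lemma~\ref{lem:network} and $\kb\ge2$.
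\end{proof}

\subsection{Proof of the Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $R^2=16\kappa^6W^2/\gamma^2$ and $44\sqrt{\kb}\le63\kappa^{3/2}$, it suffices to prove
\begin{equation}\label{eq:target}
\Reg_T^j\le nGR^2\min\Big\{T,\ 44\sqrt{\kb d\Lambda T}\Big\}.
\end{equation}
Fix $\Kb\in\Sc$. If $T<44^2\kb d\Lambda$, the minimum equals $T$ and every agent plays $\Kb_0$. By convexity, \eqref{eq:linear} and Assumption~\ref{as:cost} with $r=R/2$,
\begin{equation}\label{eq:trivial}
f_{i,t}(\yb_t^{\Kb_0})-f_{i,t}(\yb_t^{\Kb})\le\sqrt2\,G\,(R/2)\,R\le GR^2,
\end{equation}
which proves \eqref{eq:target} in this case.

Now let $T\ge44^2\kb d\Lambda$. Then $T\ge d$ and
\begin{equation}\label{eq:small}
88\,\kb\epsilon\Lambda=44\sqrt{\kb d\Lambda/T}\le1 .
\end{equation}
Take $\Mb^\star$ from Lemma~\ref{lem:approximation} and put $\yb_t^\star=\yb_t(\Mb^\star)$. The regret of agent $j$ against $\Kb$ is $n(S_1+S_2+S_3)$, where
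\begin{align*}
S_1&=\frac1n\sum_{i,t}\big[f_{i,t}(\yb_{j,t})-f_{i,t}(\hat\yb_{i,t})\big],\\
S_2&=\frac1n\sum_{i,t}\big[f_{i,t}(\hat\yb_{i,t})-f_{i,t}(\yb_t^\star)\big],\\
S_3&=\frac1n\sum_{i,t}\big[f_{i,t}(\yb_t^\star)-f_{i,t}(\yb_t^{\Kb})\big].
\end{align*}

\begin{enumerate}
\item By Lemma~\ref{lem:tracking}, $r(\yb_{j,t})\le r(\hat\yb_{i,t})+c_t$. By convexity, each summand of $S_1$ is then at most $\sqrt2\,G(r(\hat\yb_{i,t})+c_t)c_t$. Lemma~\ref{lem:tracking} and \eqref{eq:small} give $\norm{c}\le\norm{\nu}$, so
\[
S_1\le\sqrt2\,G\big(\norm{\nu}\norm{c}+\norm{c}^2\big)\le2\sqrt2\,G\norm{\nu}\norm{c}\le17\,\kb\epsilon\Lambda\,G\norm{\nu}^2 .
\]

\item Since $\norm{\yb_t^\star}\le R$, we have $\pen(\yb_t^\star)=0$. Convexity of $f_{i,t}+\pen$ gives
\begin{align*}
f_{i,t}(\hat\yb_{i,t})+\pen(\hat\yb_{i,t})-f_{i,t}(\yb_t^\star)
&\le\big\langle\gb_{i,t},\Yb_t(\Mb^{i,t}-\Mb^\star)\big\rangle\\
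&\le\big\langle\Yb_t^*\gb_{i,t},\bar\Mb^t-\Mb^\star\big\rangle_*+\norm{\gb_{i,t}}\delta_t .
\end{align*}
The virtual iterate satisfies
\[
\big\langle\Yb_t^*\bar\gb_t,\bar\Mb^t-\Mb^\star\big\rangle_*
=\frac{\norm{\bar\Mb^t-\Mb^\star}_*^2-\norm{\bar\Mb^{t+1}-\Mb^\star}_*^2}{2\eta}+\frac\eta2\norm{\Yb_t^*\bar\gb_t}_*^2 .
\]
Average over $i$ and sum over $t$. Using \eqref{eq:selfbound}, Lemmas~\ref{lem:evaluation}--\ref{lem:network} and $\Lambda\ge3/2$, we obtain
\[
S_2+\mathcal P\le\frac{3GX^2\norm{\Mb^\star}_*^2}{2\epsilon}+\frac32\epsilon G\norm{\nu}^2+3G\norm{\nu}\norm{\delta}
\le\frac{10GR^2d}\epsilon+10\,\epsilon\Lambda\,G\norm{\nu}^2 .
\]

\item By convexity and Lemma~\ref{lem:approximation}, $S_3\le T\cdot\sqrt2\,GR\cdot\frac12R\sqrt{d/T}\le GR^2\sqrt{dT}$.
\end{enumerate}

Add the three bounds, and use $10\le5\kb$ and the second inequality in \eqref{eq:selfbound}:
\[
S_1+S_2+S_3\le GR^2\Big(\frac{10d}\epsilon+44\,\kb\epsilon\Lambda T+\sqrt{dT}\Big)+\big(88\,\kb\epsilon\Lambda-1\big)\mathcal P .
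\]
The last term is nonpositive by \eqref{eq:small}. With our choice of $\epsilon$, the remaining expression is at most $(20+22+1)GR^2\sqrt{\kb d\Lambda T}$. Taking the supremum over $\Kb$ proves \eqref{eq:target}. Assumption~\ref{as:cost} was used only for $r\ge R/2\ge W/\gamma$.
\end{proof}

\subsection{Construction for the Lower Bounds}

Let $N_0=10^6$. Fix numbers $\gamma\le\alpha\le\alpha_0\le2/3$ and positive integers $d'\le d$, $b$ and $N$ such that
\begin{equation}\label{eq:conditions}
\frac1{\alpha_0}\le b\le\Big\lceil\max\Big\{\frac1{\alpha_0},\frac D2\Big\}\Big\rceil,\qquad
N\ge N_0,\qquad Nb\ge\frac4\alpha,\qquad d'Nb\le T .
\end{equation}

\noindent\textbf{Plant.} Let $\Ub\in\mathbb R^{d_1\times d_2}$ have ones on its main diagonal and zeros elsewhere. Set
\[
\Ab=(1-\alpha)\Ub\Ub^\top,\qquad \Bb=\alpha_0\Ub,\qquad \Kb_0=-(1-\alpha/\alpha_0)\Ub^\top .
\]
Then $\norm{\Bb}\le1$ and $\Ab+\Bb\Kb_0=(1-\alpha_0)\Ub\Ub^\top$. Thus $\Kb_0$ is $(1,\alpha_0)$-diagonalizably stable, and $\Kb_0=0$ when $\alpha=\alpha_0$. The policies
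\begin{equation}\label{eq:comparators}
\Kb=-\frac\alpha{\alpha_0}\Ub^\top\mathrm{diag}(k_1,\dots,k_{d_1}),\qquad k_q\in\{0,\tfrac12\},
\end{equation}
have diagonal closed-loop matrices with entries in $\{0,1-\alpha,1-\frac32\alpha\}$. They all belong to $\Sc$.

\medskip\noindent\textbf{Agents.} Take two vertices at distance $D$. Every vertex is at distance at least $D/2$ from one of them. Hence one of the two, called $j$, has a set $\mathcal F$ of at least $n/2$ agents at distance at least $\lceil D/2\rceil$ from it. Agents outside $\mathcal F$ always receive the zero cost.

\medskip\noindent\textbf{Disturbances and costs.} Divide the first $d'Nb$ rounds into $d'$ epochs, each made of $N$ blocks of $b$ rounds. Later rounds have zero costs and disturbances. Each block receives an independent uniform sign, and $\sigma_t$ denotes the sign of the block containing $t$. In epoch $q$, let $\wb_t=W\eb_q$, and use the normalized coordinates
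\[
a=\frac\alpha W[\xb]_q,\qquad v=\frac\alpha W[\ub]_q,\qquad s=\frac\alpha{\alpha_0}(a-1)-v .
\]
Along any trajectory, $a_{t+1}=a_t-\alpha_0s_t$ for every round $t$ of the epoch. Thus $|s|$ measures the movement of the state. The agents in $\mathcal F$ receive the cost $\lambda F_{\sigma_t}(a,v)$, in one of two versions:
\begin{align}
F_\sigma&=|s|+\sigma a, & \lambda&=\frac{L_fW}{2\alpha}; \tag{L}\label{eq:L}\\
F_\sigma&=\big(|s|+4s+2+\sigma a\big)_++4\big(|a|-1\big)_+, & \lambda&=\frac{GW^2}{80\alpha^2},\quad\text{with }\alpha=\alpha_0 . \tag{G}\label{eq:G}
\end{align}
In \eqref{eq:G}, the term $4s$ makes the cost vanish near the origin, and it telescopes along trajectories.

Both versions are convex. To make them differentiable, we convolve $F_\sigma$ with a smooth probability density supported in a disc of small radius $\varsigma\le1/56$. This preserves convexity and Lipschitz constants, and changes the values by at most $15\varsigma$.

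In version \eqref{eq:L}, $F_\sigma$ is $2$-Lipschitz in each variable, so the partial gradients of the cost have norm at most $L_f$. In version \eqref{eq:G}, $F_\sigma$ is $10$-Lipschitz in each variable. It vanishes when $|a|,|v|\le1/7$, because then $s\le-5/7$ and $3s+2+\sigma a\le0$. After smoothing, the gradient of the cost is zero when $\norm{\xb},\norm{\ub}\le W/(8\alpha)$. Everywhere, its partial gradients have norm at most $10\lambda\alpha/W=GW/(8\alpha)$. Hence version \eqref{eq:G} satisfies Assumption~\ref{as:cost} for every $r>0$.

\begin{lemma}\label{lem:clipping}
In version \eqref{eq:G}, let $\bar a_t$ be the projection of $a_t$ onto $[-2,2]$, and let $\bar s_t=(\bar a_t-\bar a_{t+1})/\alpha_0$. Along any trajectory and for either sign $\sigma$,
\[
F_\sigma(a_t,v_t)\ge|\bar s_t|+4\bar s_t+2+\sigma\bar a_t .
\]
\end{lemma}
\begin{proof}
The projection is monotone and $1$-Lipschitz, so $\bar s_t$ lies between $0$ and $s_t$. If $s_t\ge0$ or $\bar s_t=s_t$, then $|s_t|+4s_t\ge|\bar s_t|+4\bar s_t$. The claim then follows from $|a_t-\bar a_t|\le(|a_t|-1)_+$.

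Otherwise $s_t<\bar s_t\le0$. Then $a_t<a_{t+1}$ and at least one of these two numbers is outside $[-2,2]$, so $a_t<-2$ or $a_{t+1}>2$. In the first case $|\bar a_t|=2$. In the second, $\bar a_t=2+\alpha_0\bar s_t\ge2+\bar s_t$. In both cases $\bar s_t\le|\bar a_t|-2$, and therefore
\[
|\bar s_t|+4\bar s_t+2+\sigma\bar a_t\le3\bar s_t+2+|\bar a_t|\le4(|\bar a_t|-1)\le F_\sigma(a_t,v_t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
Let \eqref{eq:conditions} hold and let $\varsigma$ be sufficiently small. In either version, for every algorithm there is a choice of signs for which
\[
\mathbb E\big[\Reg_T^j\big]\ge\frac{\lambda\,n\,d'\,b\sqrt N}{150}.
\]
\end{lemma}
\begin{proof}
We fix the random seed of the algorithm and bound the average regret over the signs. Averaging over the seed and selecting the worst signs then gives the lemma. We first evaluate all trajectories with the unsmoothed costs. Fix an epoch $q$. Unless stated otherwise, sums run over its rounds. In version \eqref{eq:L}, put $\bar a_t=a_t$ and $\bar s_t=s_t$.

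\emph{Step 1: the cost of agent $j$.} We claim that, along the trajectory of agent $j$, every block $I$ satisfies
\begin{equation}\label{eq:block}
\mathbb E\sum_{t\in I}\big(|\bar s_t|+\sigma_t\bar a_t\big)\ge0 .
\end{equation}
Let $t_0$ be the first round of $I$ and $\sigma$ its sign. By \eqref{eq:conditions}, $b\le\lceil D/2\rceil$ or $b\le\lceil1/\alpha_0\rceil$.

Suppose that $b\le\lceil D/2\rceil$. The sign is first revealed in round $t_0$, after the actions are chosen, and only to agents in $\mathcal F$. Messages cross one edge per round, so the sign cannot affect an action of agent $j$ before round $t_0+b$. Hence $\bar a_t$ is independent of $\sigma$ for all $t\in I$, and \eqref{eq:block} follows.

Suppose instead that $b\le\lceil1/\alpha_0\rceil$, so that $(b-1)\alpha_0\le1$. For $t\in I$ we have $|\bar a_t-\bar a_{t_0}|\le\alpha_0\sum_{t'\in I}|\bar s_{t'}|$. Thus
\[
\sum_{t\in I}\sigma\bar a_t\ge b\sigma\bar a_{t_0}-(b-1)\alpha_0\sum_{t\in I}|\bar s_t|\ge b\sigma\bar a_{t_0}-\sum_{t\in I}|\bar s_t| .
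\]
Since $\bar a_{t_0}$ is independent of $\sigma$, \eqref{eq:block} follows again.

In version \eqref{eq:G}, the sum $4\sum_t\bar s_t$ telescopes and is at least $-16/\alpha_0\ge-16b$. With Lemma~\ref{lem:clipping} and \eqref{eq:block}, we conclude that
\begin{equation}\label{eq:learner}
\mathbb E\sum_tF_{\sigma_t}(a_t,v_t)\ge
\begin{cases}0&\text{in version \eqref{eq:L}},\\ 2Nb-16b&\text{in version \eqref{eq:G}}.\end{cases}
\end{equation}

\emph{Step 2: the cost of the comparators.} Under a policy \eqref{eq:comparators} with $k_q=k$, coordinate $q$ of the state is zero at the first round $t_1$ of epoch $q$. Within the epoch it therefore follows
\[
a_t^k=\frac{1-(1-(1+k)\alpha)^{t-t_1}}{1+k},
\]
which is nondecreasing and lies in $[0,1]$. Hence $s_t\le0$ and $\sum_t|s_t|\le1/\alpha_0\le b$ along this trajectory. In version \eqref{eq:G}, it follows that $F_\sigma=(3s_t+2+\sigma a_t^k)_+\le2+\sigma a_t^k$. The total of $F_{\sigma_t}$ for this policy over the epoch is thus at most
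\begin{equation}\label{eq:benchmark}
\sum_t\sigma_ta_t^k+
\begin{cases}b&\text{in version \eqref{eq:L}},\\ 2Nb&\text{in version \eqref{eq:G}}.\end{cases}
\end{equation}

In the last $\lfloor N/2\rfloor\ge N/3$ blocks, $t-t_1\ge Nb/2\ge2/\alpha$, and so
\[
a_t^0-a_t^{1/2}\ge\tfrac13-(1-\alpha)^{t-t_1}\ge\tfrac13-e^{-2}\ge\tfrac16 .
\]
Khintchine's inequality states that $\mathbb E|\sum_l\sigma_l\theta_l|\ge(\frac12\sum_l\theta_l^2)^{1/2}$ for independent uniform signs $\sigma_l$ and real numbers $\theta_l$ \cite{szarek1976}. Applying it to the block signs gives
\begin{equation}\label{eq:khintchine}
\mathbb E\min_{k\in\{0,1/2\}}\sum_t\sigma_ta_t^k
=-\frac12\,\mathbb E\Big|\sum_t\sigma_t\big(a_t^0-a_t^{1/2}\big)\Big|
\le-\frac12\cdot\frac b6\sqrt{\frac N6}\le-\frac{b\sqrt N}{30}.
\end{equation}

\emph{Step 3: summation.} By \eqref{eq:learner}--\eqref{eq:khintchine}, the expected excess of agent $j$ over the better value of $k_q$, measured in $F$, is at least
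\[
\frac{b\sqrt N}{30}-16b\ge\frac{b\sqrt N}{60},
\]
where we used $N\ge10^6$. The cost of a policy \eqref{eq:comparators} in epoch $q$ depends only on $k_q$. Hence one policy in $\Sc$ makes the better choice in all $d'$ epochs. Since $|\mathcal F|\ge n/2$, the expected regret for the unsmoothed costs is at least $\lambda nd'b\sqrt N/120$. Smoothing changes the regret of any trajectory by at most $30\varsigma\lambda nT$, so the stated bound holds for small $\varsigma$.
\end{proof}

\subsection{Proofs of the Minimax Theorems and the Extensions}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} For $T\ge1/\gamma$, use Theorem~\ref{thm:upper} with the tree option. For $T<1/\gamma$, let every agent play $\Kb_0$. By \eqref{eq:linear}, the estimate \eqref{eq:trivial} holds with $R$ replaced by $2\kb WT$. The regret is then at most $16\kappa^6nGW^2T^3$, and $\Phi=nGW^2T^3$ in this range.

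\emph{Lower bound for $T\ge2N_0$.} Use version \eqref{eq:G} with
\begin{gather*}
b=\min\Big\{\Big\lceil\max\Big\{\frac1\gamma,\frac D2\Big\}\Big\rceil,\Big\lfloor\frac T{N_0}\Big\rfloor\Big\},\qquad
\alpha=\alpha_0=\max\Big\{\gamma,\frac1b\Big\},\\
d'=\min\Big\{d,\Big\lfloor\frac T{N_0b}\Big\rfloor\Big\},\qquad
N=\Big\lfloor\frac T{d'b}\Big\rfloor .
\end{gather*}
Here $b\ge2$, so $\alpha\le2/3$. The first condition in \eqref{eq:conditions} holds whether $\alpha=\gamma$ or $\alpha=1/b$. The others follow from $1\le d'\le T/(N_0b)$ and $b\ge1/\alpha$. The baseline is $\Kb_0=0\in\Sc$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have
\[
\frac1\alpha\ge\min\Big\{\frac1\gamma,\frac T{2N_0}\Big\},\qquad
d'b\ge\min\Big\{\frac{d(\gamma^{-1}+D)}3,\frac T{2N_0}\Big\},\qquad
d'b\sqrt N\ge\sqrt{\frac{d'bT}2}.
\]
Substituting these bounds and $\lambda=GW^2/(80\alpha^2)$ into Lemma~\ref{lem:lower} gives $\mathfrak R\ge c\,\Phi$.

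\emph{Lower bound for $2\le T<2N_0$.} Now $\Phi\le(2N_0)^3nGW^2$, so it is enough to force regret $nGW^2/4$. Take $\Ab=0$, $\Bb=0$ and $\wb_1=W\eb_1$. In round $2$, give every agent the cost $\frac G4([\ub]_1-\sigma[\xb]_1)^2$ with one uniform sign $\sigma$, and let all other costs vanish. These costs satisfy Assumption~\ref{as:cost}. The policy $\Kb=\sigma\eb_1\eb_1^\top\in\Sc$ has zero cost. The input $\ub_{j,2}$ is independent of $\sigma$, so agent $j$ has expected network cost at least $nGW^2/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
The Lipschitz costs satisfy Assumption~\ref{as:cost} for all $r\ge W/\gamma$ with $G=L_f\gamma/W$. The upper bound is therefore Theorem~\ref{thm:upper} with the tree option.

For the lower bound, use version \eqref{eq:L} with $\alpha=\gamma$, $\alpha_0=\gamma_0$, $d'=d$, $b=\lceil\max\{\gamma_0^{-1},D/2\}\rceil$ and $N=\lfloor T/(db)\rfloor$. Then
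\[
\tfrac13(\gamma_0^{-1}+D)\le b\le2(\gamma^{-1}+D).
\]
If $T\ge2N_0d(\gamma^{-1}+D)$, we get $N\ge N_0$ and $Nb\ge T/(2d)\ge4/\gamma$, so \eqref{eq:conditions} holds. Lemma~\ref{lem:lower}, with $\lambda=L_fW/(2\gamma)$ and $db\sqrt N\ge\sqrt{dbT/2}$, gives $\mathfrak R\ge c\,\Phi'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extensions}]
(i) Diagonalizability entered the upper bound only through \eqref{eq:radius} and \eqref{eq:error}, so we prove these with $d_1$ in place of $d$. Let $\Kb$ be $(\kappa,\gamma)$-strongly stable. By \eqref{eq:linear} and \eqref{eq:difference}, the $k$-th coefficient of $\Gamma\Vb^{\Kb}$ has Frobenius norm at most $2\kb\sqrt{d_1}\rho^k$. Hence $\norm{\Gamma\Vb^{\Kb}}_\rho\le2\kb\sqrt{d_1}$.

When all $p_l=0$, we have $\phi_l(\zeta)=\zeta^{l-1}$, and $\Vb_{\Mb^\star}$ consists of the first $h$ terms of $\Vb^{\Kb}$. The $k$-th coefficient of $\Vb^{\Kb}$ has Frobenius norm at most $\kb\sqrt{d_1}\rho^k$, so
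\[
\norm{\Vb^{\Kb}-\Vb_{\Mb^\star}}_\rho\le\kb\sqrt{d_1}\,\rho^{h/2}\le\kb\sqrt{d_1}\,2^{-m}.
\]
Together with \eqref{eq:Gamma}, this gives \eqref{eq:error} with $d_1$ in place of $d$. The lower bounds remain valid when the benchmark is enlarged, and $d=d_1$ when $d_2\ge d_1$.

(ii) Each agent $j$ runs lines 4 and 5 of Algorithm~\ref{alg:main} on its own plant, and is the root of its own breadth-first tree. In round $t$ it sends $\hat\yb_{j,t}$ down this tree, and agents at depth $k$ have that point by round $t+k$. In round $t+2D-k$, each agent at depth $k\ge1$ sends its parent the sum of $\nabla(f_{i,t}+\pen)(\hat\yb_{j,t})$ over its subtree. Agent $j$ can then perform \eqref{eq:tree} with $\tau=2D$.

Its iterates are exactly those that the tree option would produce if all agents had the plant, baseline and disturbances of agent $j$. Theorem~\ref{thm:upper} therefore applies to it. Each of the $n$ trees puts at most one vector in $\mathbb R^{d_1+d_2}$ on each directed link per round.
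\end{proof}

\end{document}
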